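# Two-Sided Interpolation of All Volterra Transfer Functions of Polynomial Systems by Analytic Reduced-Order Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interpolatory model order reduction for polynomial systems of degree $d$. Benner and Goyal match the leading Volterra kernels at $\tilde r$ right and $\tilde r$ left points, using $\Theta(\tilde r^{d+1})$ basis vectors. For single-input single-output systems under a nonresonance assumption, we meet the same pattern of conditions for the complete symmetric transfer functions of all levels at once. Every minimal nonresonant linear interpolant of order $r\ge\tilde r$ is the linear part of such a reduced-order system. This system is control-affine and analytic near the origin. Its truncation of degree $K$ is a polynomial system that interpolates up to level $K$, whereas in general no polynomial system smaller than the original interpolates at all levels. If the Loewner matrix is invertible, no order below $\tilde r$ is possible, and the conditions determine all transfer functions of an interpolant of order $\tilde r$. With $3\tilde r+1$ states, the conditions of Benner and Goyal can be met in addition. Under further assumptions, we obtain a tangential version, a parametric version for finitely many levels, and an error bound for small narrow-band inputs.

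**Key words.** Model order reduction, interpolation, polynomial dynamical systems, Volterra series, moment matching, Loewner matrix.

**AMS subject classifications.** 34C20, 41A05, 93A15, 93B15, 93C10

## 1. Introduction

Spatial discretization of nonlinear evolution equations produces dynamical systems with very many states. Design and control tasks call for repeated simulation of such systems, and model order reduction (MOR) supplies small surrogates for this purpose. We consider polynomial systems

$$
E\dot x=Ax+\sum_{\xi=2}^dH_\xi x^{\otimes\xi}+\sum_{\eta=1}^dN_\eta\,(u\otimes x^{\otimes\eta})+Bu,\qquad y=Cx,\qquad x(0)=0, \tag{1.1}
$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^q$ and invertible $E$. As in [10], we take $H_\xi$ and $N_\eta$ to be symmetric in their state arguments, which does not change the dynamics. The case $m=q=1$ is called single-input single-output (SISO), and the general case multi-input multi-output (MIMO).

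Snapshot-based methods tie the surrogate to a set of training inputs. Interpolatory methods work with transfer functions instead. For a linear SISO system, $\tilde r$ states generically suffice to interpolate at right points $\sigma_1,\dots,\sigma_{\tilde r}$ and left points $\mu_1,\dots,\mu_{\tilde r}$, and the interpolant is unique [1, 15]. Benner and Goyal [6, Theorem 3.1] extended two-sided interpolation to (1.1). With $\Phi(s)=(sE-A)^{-1}$, they consider the *leading kernels* $\mathbf F_L(s)=C\Phi(s)B$ and

$$
\begin{aligned}
\mathbf F_H^{(\xi)}(s_1,\dots,s_\xi,s)&=C\Phi(s)H_\xi\big(\Phi(s_\xi)B\otimes\dots\otimes\Phi(s_1)B\big),\\
\mathbf F_N^{(\eta)}(s_1,\dots,s_\eta,s)&=C\Phi(s)N_\eta\big(\Phi(s_\eta)B\otimes\dots\otimes\Phi(s_1)B\big).
\end{aligned} \tag{1.2}
$$

Their projection matches these functions whenever $s$ is a right or left point and all other arguments are right points. For fixed $d$, it uses $\Theta(\tilde r^{d+1})$ vectors. The kernels (1.2) are only finitely many summands of the Volterra series, and they depend on the state coordinates.

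This theorem was carried over to structured systems in [10], again for the leading kernels. For quadratic-bilinear systems, there are projections that match the first few transfer functions [2, 5, 7, 9, 11]. For bilinear systems, the method of [8] involves all levels but matches weighted sums of values.

The work closest to ours is nonlinear moment matching. Astolfi [3] gave a family of models of order $\tilde r$ with a free input gain; see also [16]. In our terms, these models interpolate at all levels, but only at the right points. Treating the left points in the same way doubles the order. Huang and Astolfi [12] develop this approach for polynomial systems by power series and name the double-sided problem as future work. The two-sided schemes of Ionescu and Astolfi [13], Simard and Astolfi [18], and Bai and Scarciotti [4] use a different second set of data, defined through a dual or swapped interconnection. To our knowledge, they do not match the symmetric transfer functions at the left points, or their derivatives, beyond the first level.

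In this paper, we impose the pattern of conditions of [6] on the complete transfer functions $\mathbf G_1,\mathbf G_2,\dots$. For SISO systems, under the nonresonance assumptions of Section 2.2, we prove the following.

- Every minimal linear interpolant of order $r\ge\tilde r$ extends to an analytic system of the same order that satisfies the conditions at every level. Coinciding points give Hermite conditions (Theorem 3.1).
- With $3\tilde r+1$ states, all conditions of [6, Theorem 3.1] can be met as well (Proposition 3.2).
- If the Loewner matrix is invertible, the conditions determine all transfer functions of an interpolant of order $\tilde r$. Thus, no freedom is left for a further input-output condition (Theorem 3.4).

The construction is local near the origin and is not a projection by constant matrices. Truncation gives a polynomial model of the same order for any finite number of levels. Proposition 6.1 shows that nonpolynomial models are unavoidable if all levels are to be matched.

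Section 2 collects the tools, and Section 3 contains the interpolation theorems, including a tangential version. Section 4 gives an algorithm and an error bound. Parameters are treated in Section 5, and Section 6 works out an example. We use the following notation:

- $e_j$ is the $j$th unit vector, and $[Z_1;Z_2]$ stacks matrices vertically.
- $Z_\alpha$ is the coefficient of $\omega^\alpha$ in a power series $Z(\omega)$, and a prime denotes the Jacobian. A series is *convergent* if it converges near the origin.
- Hats mark quantities of a reduced-order system, for which we take $\hat E=I$. Its coefficients may be complex unless stated otherwise.
- *Order* means state dimension, *degree* means polynomial degree, and *level* means the index $k$ of $\mathbf G_k$. A linear system is *minimal* if it is controllable and observable.

## 2. Volterra Transfer Functions and Power Series Tools

### 2.1. Complete transfer functions

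An *analytic system* has the form

$$
E\dot x=F(x,u):=f_0(x)+f_1(x)u,\qquad y=\psi(x), \tag{2.1}
$$

where $f_0,f_1,\psi$ are convergent series with $f_0(0)=0$ and $\psi(0)=0$. If convergence is not required, we speak of a *formal system*. The Taylor coefficients of $F$ are named as in (1.1). If the output is linear, deleting all $H_\xi$ and $N_\eta$ with index above $K$ gives the *truncation of degree $K$*, which has the form (1.1).

Following the growing exponential approach [17], set $\mathbf x_1(s_1)=\Phi(s_1)B$ and

$$
\begin{aligned}
\mathbf x_k(s_1,\dots,s_k)=\Phi(s_1+\dots+s_k)\operatorname{Sym}\Big[&\sum_{\xi\ge2}\ \sum_{k_1+\dots+k_\xi=k}H_\xi(\mathbf x_{k_1}\otimes\dots\otimes\mathbf x_{k_\xi})\\
+&\sum_{\eta\ge1}\ \sum_{k_1+\dots+k_\eta=k-1}N_\eta(I_m\otimes\mathbf x_{k_1}\otimes\dots\otimes\mathbf x_{k_\eta})\Big].
\end{aligned} \tag{2.2}
$$

The factors take consecutive groups of arguments, with one argument assigned to $I_m$. The operator Sym averages over simultaneous permutations of the arguments and the input slots. The recursion says that the input $u=\sum_iv_ie^{s_it}$ has the formal response

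$$
x=\sum_{k\ge1}\sum_{i_1,\dots,i_k}\mathbf x_k(s_{i_1},\dots,s_{i_k})(v_{i_1}\otimes\dots\otimes v_{i_k})\,e^{(s_{i_1}+\dots+s_{i_k})t}. \tag{2.3}
$$

The output $\psi(x)$ has an expansion of the same form. Its symmetric coefficients $\mathbf G_k$ are the *complete transfer functions*, and $\mathbf G_k=C\mathbf x_k$ for a linear output. By this description, $\mathbf G_k$ is invariant under formal changes of coordinates. It depends only on the terms of $F$ and $\psi$ of total degree at most $k$. For a SISO system with linear output,

$$
\mathbf G_2(s_1,s_2)=\mathbf F_H^{(2)}(s_1,s_2,s_1+s_2)+\tfrac12\mathbf F_N^{(1)}(s_1,s_1+s_2)+\tfrac12\mathbf F_N^{(1)}(s_2,s_1+s_2). \tag{2.4}
$$

**An illustrative example.** Consider

$$
\dot x_1=-x_1+u,\qquad \dot x_2=-2x_2+2ux_1,\qquad \dot x_3=-x_3+x_2-x_1^2,\qquad y=x_3.
$$

Here $x_2=x_1^2$, so the output and all $\mathbf G_k$ vanish. Nevertheless, $\mathbf F_H^{(2)}=-1/((s_1+1)(s_2+1)(s+1))$. The leading kernels are therefore not determined by the input-output map.

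### 2.2. Generating series of the interpolation data

Let $\sigma_1,\dots,\sigma_{\tilde r}\in\mathbb C$ be distinct. Let $\mu_1,\dots,\mu_{\tilde r}\in\mathbb C$ be distinct and numbered so that $\mu_j\ne\sigma_i$ for $i\ne j$. We call $j$ *confluent* if $\mu_j=\sigma_j$. With $\alpha\cdot\sigma=\sum_i\alpha_i\sigma_i$, put

$$
\Omega=\{\sigma_j+\alpha\cdot\sigma,\ \mu_j+\alpha\cdot\sigma\ :\ 1\le j\le\tilde r,\ \alpha\in\mathbb N_0^{\tilde r}\}.
$$

A system is *nonresonant* if $E^{-1}A$ has no eigenvalue in $\Omega$. This ensures that all transfer function values used below are defined. For the original system, we assume slightly more:

**(A)** The eigenvalues of $E^{-1}A$ have positive distance from $\Omega$.

This holds, for example, if $E^{-1}A$ is Hurwitz and all points lie in the closed right half-plane.

Fix nonzero directions $b_i\in\mathbb C^m$ and $c_j\in\mathbb C^q$, all equal to $1$ in the SISO case. Define $J_j\in\mathbb C^{\tilde r\times m}$ and $R_j\in\mathbb C^{m\times m}$ as follows. For nonconfluent $j$, let $J_j=0$ and $R_j=I_m$. For confluent $j$, complete $b_j$ to an invertible matrix $[b_j,B_j]$, and let $J_j=[e_j,0]$ and $R_j=[0,B_j]$. Set

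$$
S=\operatorname{diag}(\sigma_i),\quad L=[b_1,\dots,b_{\tilde r}],\quad
\Sigma=\begin{bmatrix}S&[J_1,\dots,J_{\tilde r}]\\0&\operatorname{diag}(\mu_jI_m)\end{bmatrix},\quad \Lambda=[L,R_1,\dots,R_{\tilde r}].
$$

Matrices with $\tilde r+\tilde rm$ columns are partitioned accordingly as $Z=[Z_\star,Z_1,\dots,Z_{\tilde r}]$. On series in $\omega\in\mathbb C^{\tilde r}$, define

$$
\delta=\sum_i\sigma_i\omega_i\frac{\partial}{\partial\omega_i},\qquad \mathcal DZ=\delta Z+Z\Sigma .
$$

Then $\mathcal D(aZ)=(\delta a)Z+a\,\mathcal DZ$ and $(\mathcal DZ)(0)=Z(0)\Sigma$. The first equation in the next lemma is the invariance equation of [3, 12], and the second is its linearization.

**Lemma 2.1.** *For a nonresonant formal system (2.1), the equations*

$$
E\,\delta\pi=F(\pi,L\omega),\quad \pi(0)=0,\qquad\quad E\,\mathcal DX=F_x(\pi,L\omega)X+f_1(\pi)\Lambda \tag{2.5}
$$

*have unique formal solutions, and $X_\star=\pi'$. Put $h=\psi(\pi)$ and $Y=\psi'(\pi)X=[h',Y_1,\dots,Y_{\tilde r}]$. Then*

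$$
h=\sum_{k\ge1}\sum_{i_1,\dots,i_k}\mathbf G_k(\sigma_{i_1},\dots,\sigma_{i_k})(b_{i_1}\otimes\dots\otimes b_{i_k})\,\omega_{i_1}\cdots\omega_{i_k}. \tag{2.6}
$$

*Moreover, $Y_j=\mathcal G(\mu_j)$ for nonconfluent $j$ and $Y_j=[\partial_s\mathcal G(\sigma_j)b_j,\ \mathcal G(\sigma_j)B_j]$ for confluent $j$, where*

$$
\mathcal G(s)=\sum_{k\ge1}k\sum_{i_1,\dots,i_{k-1}}\mathbf G_k(\sigma_{i_1},\dots,\sigma_{i_{k-1}},s)(b_{i_1}\otimes\dots\otimes b_{i_{k-1}}\otimes I_m)\,\omega_{i_1}\cdots\omega_{i_{k-1}}. \tag{2.7}
$$

*Proof.* Let $\nu=\alpha\cdot\sigma$. The equations express $(\nu E-A)\pi_\alpha$, for $\alpha\neq0$, and $EX_\alpha(\Sigma+\nu I)-AX_\alpha$ through previously determined coefficients. Both linear maps are invertible by nonresonance. This gives existence and uniqueness.

By (2.3), the series (2.6) with $\mathbf x_k$ in place of $\mathbf G_k$ solves the first equation, which proves (2.6). Now add a term $ve^{st}$ to the input and keep the part of (2.3) that is linear in $v$. Its coefficient $\mathcal X(s)$ is (2.7) with $\mathbf x_k$ in place of $\mathbf G_k$. It satisfies $\psi'(\pi)\mathcal X(s)=\mathcal G(s)$ and

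$$
E(\delta+s)\mathcal X=F_x\mathcal X+f_1(\pi),\qquad\text{hence}\qquad E(\delta+s)\partial_s\mathcal X+E\mathcal X=F_x\,\partial_s\mathcal X .
$$

The coefficients of $\mathcal X$ are rational in $s$ and regular at all $\sigma_j$ and $\mu_j$. By symmetry, $\mathcal X(\sigma_i)b_i=\partial\pi/\partial\omega_i$. Thus, the second equation in (2.5) is solved by $X_\star=\pi'$ together with $X_j=\mathcal X(\mu_j)$ or $X_j=[\partial_s\mathcal X(\sigma_j)b_j,\mathcal X(\sigma_j)B_j]$, respectively. ∎

The data of level $k$ occupy degree $k$ of $h$ and degree $k-1$ of $Y$. For convergence, we use the classical majorant argument for equations of Briot–Bouquet type.

**Lemma 2.2.** *Let a formal series $w$ solve $\delta w=\mathcal F(\omega,w)$, where $\mathcal F$ is analytic near $(0,w(0))$. Suppose that, for some $k_0\geq1$, the set $\{\alpha\cdot\sigma:|\alpha|\ge k_0\}$ has positive distance from the spectrum of $A_0=\mathcal F_w(0,w(0))$. Then $w$ converges. In particular, $\pi,X,h,Y$ converge for a system (1.1) that satisfies (A).*

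*Proof.* After a translation, $w(0)=0$, and hence $\mathcal F(0,0)=0$. Write $\mathcal F=A_0w+\sum\mathcal F_{\beta\gamma}\omega^\beta w^\gamma$, where $|\beta|\ge1$ or $|\gamma|\ge2$ in each term. Put

$$
\bar{\mathcal F}(t,v)=\sum\|\mathcal F_{\beta\gamma}\|_\infty t^{|\beta|}v^{|\gamma|},\qquad \varphi(t)=\sum\|w_\alpha\|_\infty t^{|\alpha|}.
$$

The resolvents $((\alpha\cdot\sigma)I-A_0)^{-1}$ with $|\alpha|\ge k_0$ are bounded by some $\kappa$. Therefore, $\varphi\le p+\kappa\bar{\mathcal F}(t,\varphi)$ coefficientwise, where $p$ is the part of $\varphi$ of degree below $k_0$.

By the implicit function theorem, $v=p+\kappa\bar{\mathcal F}(t,v)$ has a convergent solution with $v(0)=0$. The $k$th coefficient of $\bar{\mathcal F}(t,v)$ is a polynomial with nonnegative coefficients in the earlier coefficients of $v$. Induction gives $\varphi\le v$ coefficientwise.

For the two equations in (2.5), $A_0$ is $E^{-1}A$ and $X\mapsto E^{-1}AX-X\Sigma$, respectively. In both cases, the hypothesis follows from (A). ∎

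### 2.3. A family of reduced-order systems

In this subsection, $r=\tilde r$. We use the family of Astolfi [3],

$$
\dot z=Sz+g(z)(u-Lz),\qquad \hat y=h(z). \tag{2.8}
$$

Its linear part is $\hat B=g(0)$, $\hat A=S-\hat BL$, $\hat C=h'(0)$, and we assume it to be nonresonant. Conversely, consider any nonresonant linear system of order $r$ for which

$$
\hat V=[\hat\Phi(\sigma_1)\hat Bb_1,\dots,\hat\Phi(\sigma_r)\hat Bb_r]
$$

is invertible. Since $\hat VS=\hat A\hat V+\hat BL$, it has $\hat A=S-\hat BL$ in the coordinates where $\hat V=I$. We call these the *normal coordinates*.

For (2.8), Lemma 2.1 gives $\hat\pi=\omega$, $\hat h=h$ and $\hat Y=h'\hat X$. Here $\hat X=[I,P_1,\dots,P_r]$ is the unique solution of

$$
\mathcal D\hat X=(S-gL)\hat X+g\Lambda,\qquad\text{that is,}\qquad(\delta+\mu_j-S)P_j+J_j=g\,(R_j-LP_j). \tag{2.9}
$$

Its constant term $\hat X_0$ solves $\hat X_0\Sigma=\hat A\hat X_0+\hat B\Lambda$ and depends only on the linear part. Put $U=\Lambda-L\hat X_0=[0,U_1,\dots,U_r]$.

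**Lemma 2.3.** *Each $U_j$ is invertible. For $1\le\ell\le r$, the matrix*

$$
\mathcal R_\ell=[\hat X_0;\Lambda;\Lambda\Sigma;\dots;\Lambda\Sigma^{\ell-1}]
$$

*has full row rank and differs from $[\hat X_0;U;U\Sigma;\dots;U\Sigma^{\ell-1}]$ by an invertible left factor.*

*Proof.* Let $U_jv=0$ and $p=P_j(0)v$. Then $R_jv=Lp$, and (2.9) gives $(\mu_j-S)p+J_jv=0$. If $j$ is not confluent, then $p=0$ and so $v=0$. If $j$ is confluent, row $j$ gives $v_1=0$, and hence $p=te_j$ for a scalar $t$. Then $B_j(v_2,\dots,v_m)^T=tb_j$, which forces $v=0$.

Next, $\hat X_0\Sigma=S\hat X_0+\hat BU$. Thus, the rows of $\Lambda\Sigma^k-U\Sigma^k=L\hat X_0\Sigma^k$ are combinations of the rows of $\hat X_0,U,\dots,U\Sigma^{k-1}$. The two stacked matrices therefore differ by a unit block triangular factor. Finally, $\hat X_0$ begins with an identity block, and $U\Sigma^k=[0,\mu_1^kU_1,\dots,\mu_r^kU_r]$. The rank statement follows from the Vandermonde determinant. ∎

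The gain $g$ can now be determined degree by degree. Let

$$
M(\nu)=\big[c_1^T\hat C\hat\Phi(\nu+\mu_1);\ \dots;\ c_r^T\hat C\hat\Phi(\nu+\mu_r)\big]\in\mathbb C^{r\times r}.
$$

**Lemma 2.4.** *Let $h,Y_1,\dots,Y_r$ be formal series with $h'(0)=\hat C$ and $c_j^TY_j(0)=c_j^T\hat CP_j(0)$. Suppose that $M(\alpha\cdot\sigma)$ is invertible for all $\alpha\ne0$; this is automatic if $q=1$ and $(\hat A,\hat C)$ is observable. Then exactly one formal $g$ with $g(0)=\hat B$ satisfies $c_j^Th'P_j=c_j^TY_j$ for all $j$. Its terms of degree below $K$ depend only on $\hat B$ and the terms of degree below $K$ of $h'$ and the $Y_j$.*

*Proof.* For $\alpha\neq0$ and $\nu=\alpha\cdot\sigma$, the equations for the coefficient of $\omega^\alpha$ are

$$
\begin{aligned}
P_{j,\alpha}&=\hat\Phi(\nu+\mu_j)\Big(g_\alpha U_j-\sum_{\gamma\le\alpha,\ \gamma\ne0,\alpha}g_\gamma LP_{j,\alpha-\gamma}\Big),\\
c_j^T\hat CP_{j,\alpha}&=c_j^T\Big(Y_{j,\alpha}-\sum_{\gamma\le\alpha,\ \gamma\ne0}h'_\gamma P_{j,\alpha-\gamma}\Big).
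\end{aligned} \tag{2.10}
$$

Insert the first equation into the second and multiply by $U_j^{-1}$ from the right. This prescribes the $j$th row of $M(\nu)g_\alpha$ in terms of known quantities, so the claim follows by induction on $|\alpha|$.

For $q=1$, the relation $M(\nu)v=0$ says that $\hat C\hat\Phi(s)v$ has $r$ distinct zeros. Its numerator has degree below $r$, so it vanishes identically. Observability gives $v=0$. ∎

This recursion does not yield convergence directly. In the SISO case with diagonalizable $\hat A$, the matrix $M(\nu)$ is a Cauchy matrix up to a constant factor, and its inverse grows like $|\nu|^{2r-1}$.

To get around this growth, we regard (2.9) as a linear time-varying system whose inputs and outputs are the columns of $\Lambda$ and $Y$. We recover its differential equation from a Wronskian and realize that equation in observer form. Both devices are classical; for the observer form, see [14]. For $r=q\ell$, define

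$$
\mathcal O=[\hat C;\hat C\hat A;\dots;\hat C\hat A^{\ell-1}],\qquad
\mathcal W(Y)=[Y;\mathcal DY;\dots;\mathcal D^{\ell-1}Y;\ \Lambda;\Lambda\Sigma;\dots;\Lambda\Sigma^{\ell-1}].
$$

**Lemma 2.5.** *Let $r=q\ell$, let $\mathcal O$ be invertible, and let $Y$ be any formal series with $Y(0)=\hat C\hat X_0$.*

(a) *The matrix $\mathcal W(Y)(0)$ differs from $\mathcal R_\ell$ by an invertible left factor.*

(b) *Suppose that $Y$ converges and that $\mathcal D^\ell Y=\Theta\,\mathcal W(Y)$ for a convergent $\Theta$. Then there is a convergent $g$ with $g(0)=\hat B$ such that the solution of (2.9) satisfies $Y_\star\hat X=Y$.*

*Proof.* Part (a) follows from

$$
(\mathcal D^kY)(0)=\hat C\hat X_0\Sigma^k=\hat C\hat A^k\hat X_0+\sum_{i<k}\hat C\hat A^{k-1-i}\hat B\,\Lambda\Sigma^i. \tag{2.11}
$$

For (b), note that $\Lambda\Sigma^k=\mathcal D^k\Lambda$. Repeated use of $a\,\mathcal DZ=\mathcal D(aZ)-(\delta a)Z$ turns the hypothesis into

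$$
\mathcal D^\ell Y=\sum_{i=1}^\ell\mathcal D^{\ell-i}(a_iY+\tilde a_i\Lambda)
$$

with convergent $a_i,\tilde a_i$. Set $Z^{(1)}=Y$ and $Z^{(i+1)}=\mathcal DZ^{(i)}-a_iY-\tilde a_i\Lambda$. Then $Z^{(\ell+1)}=0$. Hence, $Z=[Z^{(1)};\dots;Z^{(\ell)}]$ has $r$ rows and satisfies

$$
\mathcal DZ=\mathcal AZ+\mathcal B\Lambda \tag{2.12}
$$

with convergent $\mathcal A$ and $\mathcal B$.

By (2.11), $Z(0)=T_0\hat X_0+\sum_{k=0}^{\ell-2}t_k\Lambda\Sigma^k$ for some matrices $t_k$, where $T_0$ is a unit block triangular matrix times $\mathcal O$. At $\omega=0$, equation (2.12) reads

$$
T_0\hat A\hat X_0+T_0\hat B\Lambda+\sum_kt_k\Lambda\Sigma^{k+1}=\mathcal A(0)\Big(T_0\hat X_0+\sum_kt_k\Lambda\Sigma^k\Big)+\mathcal B(0)\Lambda .
$$

By Lemma 2.3, we may compare the coefficients of $\Lambda\Sigma^{\ell-1},\dots,\Lambda\Sigma,\Lambda$ in turn. This gives $t_{\ell-2}=\dots=t_0=0$ and $\mathcal B(0)=T_0\hat B$. In particular, $T=Z_\star$ has the invertible constant term $T_0$.

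Put $\hat X=T^{-1}Z$ and $g=T^{-1}\mathcal B$. These series converge, $\hat X_\star=I$, and $g(0)=\hat B$. By (2.12),

$$
\mathcal D\hat X=\tilde{\mathcal A}\hat X+g\Lambda,\qquad \tilde{\mathcal A}=T^{-1}(\mathcal AT-\delta T).
$$

The first $r$ columns of this identity give $\tilde{\mathcal A}=S-gL$, so $\hat X$ solves (2.9). The first block row of $Z=T\hat X$ is $Y=Y_\star\hat X$. ∎

## 3. Reduced-Order Systems That Interpolate at Every Level

### 3.1. Interpolation for SISO systems

We can now state the main result.

**Theorem 3.1.** *Let a SISO system (1.1) satisfy (A). For $\lambda_1,\dots,\lambda_k\in\{\sigma_1,\dots,\sigma_{\tilde r}\}$ and $1\le j\le\tilde r$, consider the conditions*

$$
\begin{aligned}
\hat{\mathbf G}_k(\lambda_1,\dots,\lambda_k)&=\mathbf G_k(\lambda_1,\dots,\lambda_k),\\
\hat{\mathbf G}_k(\lambda_1,\dots,\lambda_{k-1},\mu_j)&=\mathbf G_k(\lambda_1,\dots,\lambda_{k-1},\mu_j),\\
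\partial_{s_k}\hat{\mathbf G}_k(\lambda_1,\dots,\lambda_{k-1},\mu_j)&=\partial_{s_k}\mathbf G_k(\lambda_1,\dots,\lambda_{k-1},\mu_j)\qquad\text{if }\mu_j=\sigma_j .
\end{aligned} \tag{3.1}
$$

*Let $(\hat A,\hat B,\hat C)$ be a minimal nonresonant linear system of order $r\ge\tilde r$ that satisfies (3.1) for $k=1$. Then there is an analytic system of order $r$, with this linear part and with output $\hat C\hat x$, that satisfies (3.1) for every $k\ge1$.*

*For each $K$, its truncation of degree $K$ satisfies (3.1) for $k\le K$. If $\hat A,\hat B,\hat C$ are real and both point sets are closed under conjugation, the system can be chosen real.*

*Proof.* We first let $r=\tilde r$. For $w\ne0$, the function $w^T\hat\Phi(s)\hat B$ is nonzero by controllability and has at most $r-1$ zeros. Hence, $\hat V$ is invertible, and we pass to normal coordinates.

The series $h$ and $Y$ of the original system converge by Lemma 2.2. The conditions of level one say that $Y(0)=\hat C\hat X_0$. Take $\ell=r$. Then $\mathcal O$ is invertible, and $\mathcal W(Y)$ is a square matrix of size $2r$. By Lemmas 2.3 and 2.5(a), it is invertible at the origin. Therefore,

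$$
\Theta=(\mathcal D^rY)\,\mathcal W(Y)^{-1} \tag{3.2}
$$

converges. Lemma 2.5(b) yields a convergent $g$ for which (2.8) has the prescribed linear part and satisfies $\hat h=h$ and $\hat Y=h'\hat X=Y$. By Lemma 2.1, this is (3.1) for all $k$. Of the data $h,Y_1,\dots,Y_r$, this argument used only their convergence and the value $Y(0)$.

Next, let $r>\tilde r$. Add $r-\tilde r$ real right points and $r-\tilde r$ real left points, distinct from each other and from the given ones. Choose them so that $\hat A$ remains nonresonant. This is possible because only countably many proper affine subspaces are excluded. Define the enlarged data

$$
\tilde h=h+\sum_{i>\tilde r}\hat{\mathbf G}_1(\sigma_i)\omega_i,\qquad \tilde Y_j=Y_j\quad(j\le\tilde r),\qquad\tilde Y_j=\hat{\mathbf G}_1(\mu_j)\quad(j>\tilde r).
$$

The preceding argument gives an analytic system of order $r$ with these generating series. Setting $\omega_i=0$ for $i>\tilde r$ in (2.6) and (2.7) shows that it satisfies (3.1).

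In the real case, let $\Pi$ be the permutation matrix that exchanges conjugate right points. In the original coordinates, $\overline{\hat V}=\hat V\Pi$. Conjugate all Taylor coefficients of (2.8) and permute the states by $\Pi$. The result has the form (2.8) with gain $\Pi\overline{g(\Pi\bar z)}$ and the same linear part. Its transfer functions are $\overline{\hat{\mathbf G}_k(\bar s)}$, so it has the same generating series. By Lemma 2.4, its gain equals $g$. Thus, the system is real in the coordinates $\hat Vz$.

Finally, return to the original linear coordinates, and let $\hat\psi$ be the output map there. Choose $\hat C^+$ with $\hat C\hat C^+=I$, real in the real case. The substitution

$$
\hat x=z+\hat C^+\big(\hat\psi(z)-\hat Cz\big) \tag{3.3}
$$

is tangent to the identity and makes the output equal to $\hat C\hat x$. Truncation of degree $K$ does not affect $\hat{\mathbf G}_1,\dots,\hat{\mathbf G}_K$. ∎

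No hypothesis of the theorem involves the nonlinear terms. If $\hat A$ is Hurwitz, the reduced-order system is locally exponentially stable. If all indices are confluent, then by symmetry the value and the whole gradient of every $\mathbf G_k$ are matched on $\{\sigma_1,\dots,\sigma_{\tilde r}\}^k$.

We next recover the conditions of [6] in addition. The proof uses auxiliary variables in the manner of [11].

**Proposition 3.2.** *Let a SISO system (1.1) satisfy (A), and let $\mathcal S=\{\sigma_i\}\cup\{\mu_j\}$. There is a nonresonant analytic system of order $3\tilde r+1$ with linear output that has the following properties. It satisfies (3.1) for all $k$. Its kernels (1.2), for $\xi,\eta\le d$, agree with those of (1.1) whenever $s\in\mathcal S$ and the other arguments are right points. It can be chosen real if both point sets are closed under conjugation.*

*In particular, its truncation of degree $d$ satisfies all interpolation conditions of [6, Theorem 3.1], as well as (3.1) for $k\le d$.*

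*Proof.* Choose a real polynomial $\chi$ of degree $2\tilde r+1$ with negative roots outside $\Omega$. Let $n_0$, of degree below $2\tilde r$, interpolate $\chi\mathbf G_1$ at the $2\tilde r$ points, counted with multiplicity. For all but finitely many real $t$, the polynomial $n_0+t\prod_j(s-\sigma_j)(s-\mu_j)$ is coprime to $\chi$. Dividing it by $\chi$ gives a minimal linear interpolant of order $2\tilde r+1$. We apply Theorem 3.1 to it and write the result as $\dot z=\hat F(z,u)$, $\hat y=\hat Cz$.

Put $v_i=\hat\Phi(\sigma_i)\hat B$. The vectors $\hat B,v_1,\dots,v_{\tilde r}$ are independent, and so are the rows $\hat C$ and $\hat C\hat\Phi(s)$, $s\in\mathcal S$. Indeed, clearing denominators in a linear relation gives a nonzero polynomial $p$ of degree at most $2\tilde r$ with $p(\hat A)\hat B=0$ or $\hat Cp(\hat A)=0$, contrary to minimality. Fix a real vector $a$ with $\hat C\hat\Phi(s)a\neq0$ on $\mathcal S$. Fix also a linear map $\zeta$ into $\mathbb C^{\tilde r}$ that is injective on the span of the $v_i$.

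For $k=2,\dots,d+1$ in turn, we change coordinates by $z\mapsto z+T(z,\dots,z)$, where $T$ is symmetric, $k$-linear and takes values in $\ker\hat C$. This preserves the output map, all complete transfer functions and all terms of total degree below $k$. Since $\hat Av_i=\sigma_iv_i-\hat B$, the terms of degree $k$ change by

$$
\begin{aligned}
\Delta\hat N_{k-1}(v_{i_1},\dots,v_{i_{k-1}})&=k\,T(v_{i_1},\dots,v_{i_{k-1}},\hat B),\\
\Delta\hat H_k(v_{i_1},\dots,v_{i_k})&=(\nu I-\hat A)\,T(v_{i_1},\dots,v_{i_k})-\sum_{l=1}^kT(v_{i_1},\dots,\hat B,\dots,v_{i_k}).
\end{aligned}
$$

Here $\nu=\sigma_{i_1}+\dots+\sigma_{i_k}$, and $\hat B$ replaces the $l$th argument.

By independence, we can choose the values $T(v_{i_1},\dots,v_{i_{k-1}},\hat B)$ so that all conditions on $\mathbf F_N^{(k-1)}$ hold. On $\ker\hat C$, we have $\hat C\hat\Phi(s)(\nu I-\hat A)=(\nu-s)\hat C\hat\Phi(s)$. Hence, the values $T(v_{i_1},\dots,v_{i_k})$ control all conditions on $\mathbf F_H^{(k)}$ with $s\ne\nu$, and they do not affect a condition with $s=\nu$.

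For $k=2$, a condition with $s=\nu$ already holds by (2.4). For $3\le k\le d$, first choose a scalar symmetric $k$-linear form $Q_k$, depending on its arguments only through $\zeta$, so that $\hat H_k+aQ_k$ meets the conditions with $s=\nu$. Then choose $T(v_{i_1},\dots,v_{i_k})$ so that $\hat H_k+aQ_k$ meets the others, with $Q_2=0$. The forms $Q_k$ are not yet inserted into the system. In the real case, $\zeta$ can be taken real. The equations for $T$ and $Q_k$ are then linear and invariant under conjugation, so we may take real parts.

After the last step, write $\sum_kQ_k(z,\dots,z)=\zeta(z)^T\phi(z)$ with a polynomial $\phi(z)=O(\|z\|^2)$. Choose a negative $\tau\notin\Omega$ and append $\tilde r$ states:

$$
\dot z=\hat F(z,u)+a\,\zeta(z)^T(\phi(z)-w),\qquad \dot w=\tau\,(w-\phi(z))+\phi'(z)\dot z,
$$

where $\dot z$ in the second equation stands for the right-hand side of the first. The difference $w-\phi(z)$ solves a homogeneous linear equation without input, so the complete transfer functions are unchanged. The new linear part is $(\operatorname{diag}(\hat A,\tau I),[\hat B;0],[\hat C,0])$. The leading kernels therefore involve only the first equation at $w=0$, whose coefficients are $\hat H_k+aQ_k$ and $\hat N_{k-1}$. ∎

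### 3.2. Tangential interpolation for MIMO systems

We now extend the tangential conditions of [6, Lemma 3.2] to all levels and to mixed points. Write $\Delta_k=\mathbf G_k-\hat{\mathbf G}_k$ and $\mathbf b_k=b_{i_1}\otimes\dots\otimes b_{i_k}$, with $\mathbf b_0=1$. For all choices of indices, we require

$$
\begin{aligned}
\Delta_k(\sigma_{i_1},\dots,\sigma_{i_k})\,\mathbf b_k&=0,\\
c_j^T\Delta_k(\sigma_{i_1},\dots,\sigma_{i_{k-1}},\mu_j)(\mathbf b_{k-1}\otimes I_m)&=0,\\
c_j^T\partial_{s_k}\Delta_k(\sigma_{i_1},\dots,\sigma_{i_{k-1}},\mu_j)(\mathbf b_{k-1}\otimes b_j)&=0\qquad\text{if }\mu_j=\sigma_j.
\end{aligned} \tag{3.4}
$$

**Theorem 3.3.** *Let (1.1) satisfy (A). Let $(\hat A,\hat B,\hat C)$ be a nonresonant linear system of order $r=\tilde r$ that satisfies (3.4) for $k=1$. Assume that $\hat C$ has full row rank and that $\hat V$ and all $M(\alpha\cdot\sigma)$, $\alpha\ne0$, are invertible. Then there is a formal system of order $r$, with this linear part and with linear output, that satisfies (3.4) for all $k$. Its truncation of degree $K$ satisfies (3.4) for $k\le K$. The system is analytic in each of the following cases:*

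(a) *$q=1$;*

(b) *all $\sigma_i$ have positive real part, $r=q\ell$ for an integer $\ell$, and both $\mathcal O$ and the $r\times r$ matrix with rows $[c_j^T,\mu_jc_j^T,\dots,\mu_j^{\ell-1}c_j^T]$ are invertible.*

*Proof.* By Lemma 2.1, the conditions (3.4) are equivalent to $\hat h=h$ and $c_j^T\hat Y_j=c_j^TY_j$ for all $j$. In normal coordinates, Lemma 2.4 gives a unique formal solution of the form (2.8), and (3.3) makes its output linear. It remains to show that $g$ converges.

In case (a), invertibility of $M(\alpha\cdot\sigma)$ implies observability. With $\ell=r$, the matrix $\mathcal W(Y)$ is square, so (3.2) and Lemma 2.5 give a convergent solution. By uniqueness, it equals $g$.

In case (b), let $\hat Y=h'\hat X$ be the formal series of the solution. Induction with (2.9) gives

$$
\mathcal D^k\hat Y=O_k\hat X+\sum_{i<k}t_{ki}\Lambda\Sigma^i,\qquad O_0=h',\qquad O_{k+1}=\delta O_k+O_k(S-gL),
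$$

with formal series $t_{ki}$. Since $O_k(0)=\hat C\hat A^k$ and $\mathcal O$ is invertible, we can solve the equations with $k<\ell$ for $\hat X$. Inserting the result for $k=\ell$ yields $\mathcal D^\ell\hat Y=\Theta\,\mathcal W(\hat Y)$ with a formal $\Theta$.

Let $\Gamma(Z)=(Z_\star,c_1^TZ_1,\dots,c_r^TZ_r)$. We have $\Gamma(\hat Y-Y)=0$, and the kernel of $\Gamma$ is invariant under right multiplication by $\Sigma$. Hence,

$$
\Gamma\big(\Theta\,\mathcal W(\hat Y)\big)=\Gamma(\mathcal D^\ell Y), \tag{3.5}
$$

and the right-hand side converges.

The linear map $\theta\mapsto\Gamma(\theta\,\mathcal W(\hat Y)(0))$ acts between spaces of the same dimension $qr+rm$. We claim that it is injective. By Lemmas 2.3 and 2.5(a),

$$
\theta\,\mathcal W(\hat Y)(0)=\theta_*\hat X_0+\sum_{k<\ell}\theta_kU\Sigma^k,
$$

where $(\theta_*,\theta_0,\dots,\theta_{\ell-1})$ is an invertible linear image of $\theta$. If $\Gamma$ annihilates this matrix, then $\theta_*=0$ and $\sum_k\mu_j^kc_j^T\theta_kU_j=0$ for all $j$. As the $U_j$ are invertible, the last hypothesis in (b) gives $\theta_k=0$ for all $k$.

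Set $w=(w_0,\dots,w_{\ell-1})$ with $w_k=\mathcal D^k\hat Y$. The matrix $\mathcal W(\hat Y)$ is an affine function of $w$. By Cramer's rule, (3.5) gives $\Theta=\Psi(\omega,w)$ with $\Psi$ analytic near $(0,w(0))$. Consequently,

$$
\delta w_k=w_{k+1}-w_k\Sigma\quad(k<\ell-1),\qquad\delta w_{\ell-1}=\Psi(\omega,w)\,\mathcal W(\hat Y)-w_{\ell-1}\Sigma .
$$

Since $|\alpha\cdot\sigma|\to\infty$ as $|\alpha|\to\infty$, Lemma 2.2 shows that $w$ converges, and hence so does $\Theta$. Lemma 2.5(b), applied to $\hat Y$, now gives a convergent solution. By uniqueness, it equals $g$. ∎

The function $\det M(\nu)$ is rational, and $-M(0)\hat V$ is the tangential Loewner matrix. If the latter is invertible, the hypothesis on $M$ excludes only finitely many values of $\alpha\cdot\sigma$.

### 3.3. Relation to the Loewner approach

We return to SISO systems. Let $V_L$ and $W_L$ have the columns $\Phi(\sigma_i)B$ and $\Phi(\mu_j)^TC^T$, respectively. The Loewner matrix $\mathbb L=-W_L^TEV_L$ has as its entries the divided differences of $\mathbf G_1$ at $(\mu_j,\sigma_i)$. The following theorem is a nonlinear counterpart of the minimality and uniqueness results in [15].

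**Theorem 3.4.** *Let a SISO system (1.1) satisfy (A), and let $\mathbb L$ be invertible.*

(a) *Every nonresonant system that satisfies (3.1) for $k=1$ has order at least $\tilde r$.*

(b) *If the linear system $(W_L^TEV_L,W_L^TAV_L,W_L^TB,CV_L)$ is nonresonant, Theorem 3.1 applies to it with $r=\tilde r$.*

(c) *Any two nonresonant systems (2.1) of order $\tilde r$ that satisfy (3.1) for $k\le K$ have identical functions $\hat{\mathbf G}_1,\dots,\hat{\mathbf G}_K$.*

*Proof.* An interpolant has the same Loewner matrix as the original system. Thus, $\mathbb L=-\hat W_L^T\hat V$, which proves (a). If the order is $\tilde r$, both factors are invertible, so the linear part is minimal. A two-sided projection interpolates $\mathbf G_1$ at all points, with the derivative at common points, provided that the reduced pencil is invertible there [1]. This proves (b).

For (c), the difference of the two functions $\hat{\mathbf G}_1$ has a numerator of degree below $2\tilde r$ and $2\tilde r$ zeros, counted with multiplicity. Hence, the two linear parts are similar, and they coincide in normal coordinates.

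For either system, $\hat\pi'(0)=\hat V$ is invertible. By (2.5), the formal substitution $\hat x=\hat\pi(z)$ gives

$$
\hat\pi'(z)\dot z=\hat\pi'(z)Sz+\hat f_1(\hat\pi(z))(u-Lz).
$$

Both systems are thereby brought to the form (2.8). Their output maps agree through degree $K$, and their series $\hat Y_j$ agree through degree $K-1$. By Lemma 2.4, their gains agree through degree $K-1$, which proves (c). ∎

In particular, if the original transfer functions are those of some nonresonant system of order $\tilde r$, an interpolant of that order recovers them all. The conditions are also independent of each other, because the proof of Theorem 3.1 accepts arbitrary convergent higher terms in $h$ and the $Y_j$. At level $k$, there are

$$
\binom{\tilde r+k-1}{k}+\tilde r\binom{\tilde r+k-2}{k-1}
$$

distinct conditions. The first summand counts those met by one-sided moment matching of the same order. The ratio of the two counts is $1+\tilde rk/(\tilde r+k-1)$, which equals $2$ for $k=1$ and tends to $\tilde r+1$.

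## 4. Computational Aspects and an Error Bound

### 4.1. Computing a polynomial model

Formula (3.2) and Lemma 2.5 give $g$ by finitely many differentiations and rational operations on the data. For a truncation, the recursion (2.10) is more convenient.

**Algorithm 1.** Two-sided interpolation up to level $K$.

*Input:* A SISO system and points as in Theorem 3.4(b), and a degree $K$.

*Output:* A polynomial system of order $\tilde r$ and degree $K$ that satisfies (3.1) for $k\le K$.

1. Solve (2.5) for $\pi$ through degree $K$ and for the $X_j$ through degree $K-1$. Set $h=C\pi$ and $Y_j=CX_j$.
2. Set $\hat B=-\mathbb L^{-1}[\mathbf G_1(\mu_1);\dots;\mathbf G_1(\mu_{\tilde r})]$, $\hat A=S-\hat BL$ and $\hat C=h'(0)$.
3. Compute $\hat X_0$, and solve (2.10) for $1\le|\alpha|\le K-1$.
4. Apply (3.3) to (2.8) and truncate.

Step 1 takes one shifted linear solve of size $n$ per interpolation condition. The other steps use only input-output data, and their cost does not depend on $n$.

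### 4.2. Narrow-band inputs

Hermite interpolation at all levels has a direct meaning in the time domain.

**Corollary 4.1.** *In Theorem 3.1, let the points $\sigma_j=\mu_j$ be purely imaginary and closed under conjugation. Let $E^{-1}A$ and $\hat A$ be Hurwitz, and let the reduced-order system be real. Then there are $\varrho,c>0$ with the following property. If a real input is a finite sum $u(t)=\sum_la_le^{s_lt}$ with $\sum_l|a_l|\le\varrho$, and each $s_l$ is purely imaginary and within distance $\varepsilon>0$ of some $\sigma_j$, then the outputs from zero initial states satisfy*

$$
\limsup_{t\to\infty}|y(t)-\hat y(t)|\le c\,\varepsilon^2 .
$$

*Proof.* Choose $\gamma>0$ so that both resolvents are bounded by some $\kappa$ on $\operatorname{Re}s\ge-\gamma$. For either system, let $\varphi_k$ be the supremum of $\|\mathbf x_k\|$ over the region $\sum_i|\operatorname{Re}s_i|\le\gamma$. By (2.2), the series $\varphi=\sum_k\varphi_kt^k$ satisfies

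$$
\varphi\le\kappa\Big(\|B\|t+\sum_\xi\|H_\xi\|\varphi^\xi+t\sum_\eta\|N_\eta\|\varphi^\eta\Big)
$$

coefficientwise. As in Lemma 2.2, it converges. Hence, $\mathbf x_k$, $\mathbf G_k$ and their reduced counterparts are bounded by $c_0^k$ on this region, for some $c_0$.

Let $s$ be a $k$-tuple of input frequencies, and let $\lambda$ be a tuple of nearest interpolation points. By (3.1) and symmetry, $t\mapsto\Delta_k(\lambda+t(s-\lambda))$ vanishes to second order at $0$. It is analytic and bounded by $2c_0^k$ for complex $|t|\le\gamma/(k\varepsilon)$. The Schwarz lemma gives

$$
|\Delta_k(s)|\le2c_0^k(k\varepsilon/\gamma)^2 .
$$

For $k\varepsilon>\gamma$, this bound holds trivially.

If $c_0\varrho\le1/2$, the series (2.3) and its time derivative converge absolutely and uniformly for both systems. They define solutions of size $O(\varrho)$ whose outputs differ by at most $2\gamma^{-2}\varepsilon^2\sum_kk^22^{-k}$.

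Finally, use for each system the norm given by a Lyapunov equation for its linear part. For small $\varrho$, some fixed ball about the origin is forward invariant and contains the solution just constructed. On this ball, the Jacobian has a uniformly negative logarithmic norm. The solution with zero initial state therefore converges to the constructed one. ∎

With the first line of (3.1) alone, this argument gives only $O(\varepsilon)$. If the conditions hold only up to level $K$, it leaves an additional term $O(\varrho^{K+1})$ that does not decrease with $\varepsilon$.

## 5. Parameter-Dependent Systems

Parameter gradients, which are matched for the leading kernels in [6, Theorem 5.1], can be included without raising the order.

**Corollary 5.1.** *Let the matrices of a SISO system (1.1) be continuously differentiable in a parameter $\mathbf p\in\mathbb R^{n_p}$. Suppose that the hypotheses of Theorem 3.4(b) hold at finitely many distinct values $\mathbf p_l$. Then, for every $K$, there is a polynomial system of order $\tilde r$ and degree $K$, with coefficients polynomial in $\mathbf p$, that satisfies (3.1) for $k\le K$ at every $\mathbf p_l$. The parameter gradients of both sides also agree there.*

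*Proof.* Algorithm 1 involves finitely many matrix inversions, and the conditions with $k\le K$ involve only finitely many points of $\Omega$. Choose $\hat C^+$ locally as a multiple of a fixed unit vector. Near each $\mathbf p_l$, the algorithm then produces continuously differentiable coefficients for which the conditions hold identically in $\mathbf p$. Replace each coefficient by a polynomial in $\mathbf p$ with the same value and gradient at every $\mathbf p_l$. The chain rule gives the claim. ∎

Unlike projection, this construction does not retain a given affine parameter dependence.

## 6. A Worked Example

For nonzero real $\gamma_1,\dots,\gamma_n$, consider

$$
\dot x_i=-x_i+\gamma_iux_i+u\quad(1\le i\le n),\qquad y=x_1+\dots+x_n, \tag{6.1}
$$

with $\tilde r=1$, $\sigma_1=1$ and $\mu_1=2$. The components of $\pi$ and $X_1$ solve

$$
\omega\pi_i'+\pi_i=\gamma_i\omega\pi_i+\omega,\qquad \omega X_{1,i}'+3X_{1,i}=\gamma_i\omega X_{1,i}+1+\gamma_i\pi_i .
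$$

Integration gives

$$
h=\sum_i\frac{e^{\gamma_i\omega}-1-\gamma_i\omega}{\gamma_i^2\omega},\qquad
Y_1=\sum_i\frac{e^{\gamma_i\omega}(\gamma_i^2\omega^2/2-1)+1+\gamma_i\omega}{\gamma_i^3\omega^3}.
$$

With $P=Y_1/h'$, we have $P(0)=2/3$, and (2.9) yields the scalar system

$$
\dot z=z+\frac{zP'(z)+P(z)}{1-P(z)}\,(u-z),\qquad\hat y=h(z). \tag{6.2}
$$

It matches $\mathbf G_k(1,\dots,1)$ and $\mathbf G_k(1,\dots,1,2)$ for every $k$.

For $n=2$ and $\gamma_{1,2}=\pm1$, one finds $g=2-z^2/4+O(z^4)$ and $h=z+z^3/12+O(z^5)$. Direct evaluation gives $\mathbf G_3(1,1,2)=\hat{\mathbf G}_3(1,1,2)=1/20$. The one-sided model with constant gain $g=2$ has the same linear part but gives $1/18$.

The example also explains why Theorem 3.1 has to leave the polynomial class.

**Proposition 6.1.** *Let $\gamma_1,\dots,\gamma_n$ be linearly independent over $\mathbb Q$. Every nonresonant polynomial system, of any degree, that matches the values $\mathbf G_k(1,\dots,1)$ of (6.1) for all $k$ has order at least $n$.*

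*Proof.* Let the system have order $r$. The $r$ components of $\hat\pi$ generate a field $\mathbb K$ of formal Laurent series over $\mathbb C(\omega)$, of transcendence degree at most $r$. By (2.5), $\mathbb K$ is closed under differentiation. It contains $\omega\hat h=\omega h$, and hence $\sum_i\gamma_i^ke^{\gamma_i\omega}$ for all $k\ge0$. By the Vandermonde determinant, it contains each $e^{\gamma_i\omega}$.

Distinct monomials in these $n$ functions are exponentials with distinct exponents, so they are linearly independent over $\mathbb C(\omega)$. The functions $e^{\gamma_i\omega}$ are thus algebraically independent, and $r\ge n$. ∎

## 7. Conclusions

For SISO polynomial systems under nonresonance assumptions, every minimal linear interpolant of order at least $\tilde r$ extends to an analytic two-sided interpolant of all complete Volterra transfer functions, with no additional states. When the Loewner matrix is invertible, these conditions determine the transfer functions of an interpolant of order $\tilde r$. Truncation gives polynomial models, and $3\tilde r+1$ states suffice to include the leading kernel conditions of [6].

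Several questions remain. For more than one output, we have proved convergence only under the hypotheses of Theorem 3.3(b). The results are local and give no stability guarantee for large inputs. We have not carried out numerical experiments, and the conditioning of the matrices $M(\nu)$ will need attention in a large-scale implementation.
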